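# ON THE LOCAL CONVERGENCE RATES ATTAINABLE BY COMMUTATIVE SCALINGS IN PREDICTOR-CORRECTOR ALGORITHMS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Potra and Sheng studied a class of predictor-corrector algorithms whose scaling matrices are restricted by a commutation condition and by a bound $\kappa$ on a condition number. They proved superlinear convergence under strict complementarity and an assumption on the iterates. We show that the latter assumption cannot be dropped for any $\kappa>1$, on almost every solvable semidefinite program. With their closed-form step length, any sufficiently small and slowly varying sequence of gap reduction factors is produced exactly, after the first iteration, by suitable scalings from an open set of feasible starting points. For $\kappa$ near one and well-centered feasible starts near the solution, the worst asymptotic factor with this step has exact order $(\kappa-1)^2$. We also show, using the smallest eigenvalue problem, that their $Q$-order $1+\sigma$ is sharp for every $\sigma\in(0,1/2)$.

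## 1. Introduction.

We are concerned with the semidefinite programming (SDP) problem and its dual,

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{1.1}$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{1.2}$$

where $C$ and the $A_i$ are symmetric of order $n$. We assume throughout that the $A_i$ are linearly independent, that $b\ne0$, and that $C$ is not in the span of the $A_i$. The problem is called solvable if it has a feasible pair with $XS=0$.

The local theory of the Mizuno-Todd-Ye algorithm [8] for SDP involves the following assumptions, which we number as in [3].

- A1 There is a solution with $X^*+S^*\succ0$.
- A2 This solution is primal and dual nondegenerate in the sense of [1].
- A3 The iterates approach the central path tangentially.
- A4 The iterates satisfy $X^kS^k/\sqrt{X^k\bullet S^k}\to0$.

Kojima, Shida and Shindoh [5] obtained superlinear convergence under A1–A3, and gave an example suggesting that a condition like A3 has to be enforced. Luo, Sturm and Zhang [7] enforced it and dispensed with A2. Potra and Sheng [12, 13] showed that A1 and A4 suffice for the HKM direction. Sim [14, 15] gave further sufficient conditions for the HKM and Nesterov-Todd directions. Directions of Alizadeh-Haeberly-Overton type behave differently; see [4] and the recent higher-order method in [9].

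Ji, Potra and Sheng [3] extended the results of [12, 13] to all commutative scalings in the sense of Monteiro and Zhang [11] for which a certain condition number is at most $\kappa$. The HKM direction has $\kappa=1$. Their Theorem 5.2 gives superlinear convergence under A1 and A4. It gives $Q$-order at least $1+\min\{\sigma,1/2\}$ when $X^kS^k=O(\tau_k^{1/2+\sigma})$, where $\tau_k$ is the path parameter. Neither conclusion involves $\kappa$, and the authors infer that the members of the class should perform alike. Monteiro [10] showed that $\kappa$ is indeed irrelevant to the complexity of a feasible-start version.

In this paper we show that the scaling is decisive for the local rate. Our lower bounds need A1, A2 and an algebraic condition A5 on the data. We prove that these three conditions hold for almost every solvable problem. Under them we obtain the following results, of which the first three concern the closed-form step length of [3].

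First, let $\kappa>1$ and $1<q<(1+\sqrt{17})/4$. Let $(\rho_k)$ be any sequence of sufficiently small positive numbers with $\rho_k^q\le\rho_{k+1}\le\rho_k^{1/q}$. From an open set of feasible starting points, the scalings can be chosen so that $\tau_{k+1}/\tau_k=\rho_k$ for all $k\ge1$ (Theorem 5.1). Thus linear, arbitrarily slow superlinear, and oscillating convergence all occur on the same problem.

Second, the order $1+\sigma$ in [3] is exact for every $0<\sigma<(\sqrt{17}-3)/4$. On the problem of computing a simple smallest eigenvalue, it is exact for every $0<\sigma<1/2$ (Corollary 5.2).

Third, for $\kappa$ near one and well-centered feasible starts near the solution, the largest possible value of $\limsup\tau_{k+1}/\tau_k$ lies between two positive multiples of $(\kappa-1)^2$ (Theorem 6.1).

Fourth, for sufficiently small neighborhoods, one explicit scaling rule close to HKM converges only linearly from an open set of feasible starts, whichever admissible step lengths are taken (Theorem 6.2).

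The closest earlier negative result known to us is the example in [5], which concerns one problem and one direction. We know of no earlier lower bound for generic data, and of no earlier estimate of the local rate in terms of $\kappa$. The form of Theorem 5.1 is inspired by the theorem of Greenbaum, Pták and Strakoš [2] on GMRES, although here the problem is held fixed. The block rescaling in Section 3 goes back to [5, 6, 7, 12], and the way we rewrite the predictor equation is taken from [3, 12].

**Notation.** We write $\mathcal S^n$ for the symmetric matrices of order $n$, $G\bullet H=\mathrm{Tr}(G^TH)$, and $\operatorname{sym}M=(M+M^T)/2$. The norm $\|\cdot\|$ is always the Frobenius norm, and $\operatorname{cond}$ is the spectral condition number. The relation $a=\Theta(a')$ means that $a/a'$ lies between two positive constants. Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on the data. Sets of feasible pairs are called open if they are open relative to the linear constraints.

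## 2. The class of algorithms.

Let $\mathcal L=\{X\in\mathcal S^n:A_i\bullet X=0,\ i=1,\dots,m\}$. We omit $y$, which is determined by $S$, and consider only feasible starts. For $0<\gamma<1$ put

$$\mathcal N(\gamma,\tau)=\{(X,S)\text{ strictly feasible}:\ \|S^{1/2}XS^{1/2}-\tau I\|\le\gamma\tau\}.$$

For an invertible matrix $P$ put $W=P^TP$, $J_x=X^{1/2}WX^{1/2}$ and $J_s=S^{-1/2}WS^{-1/2}$. The scaling $P$ is *permissible* if $J_s$ commutes with $S^{1/2}XS^{1/2}$. We write

$$\kappa(P)=\min\{\operatorname{cond}J_x,\ \operatorname{cond}J_s\}.$$

The associated direction $(U,V)\in\mathcal L\times\mathcal L^\perp$ solves

$$\operatorname{sym}\big(W(US+XV+XS-\xi\tau I)\big)=0.\tag{2.1}$$

The choice $W=S$ gives the HKM direction. The parameters $\kappa\ge1$, $\alpha$ and $\beta$ are *admissible* if

$$\frac{\sqrt\kappa\,\beta^2}{2(1-\sqrt\kappa\beta)^2}\le\alpha<\beta<\frac{\beta}{1-\sqrt\kappa\beta}<1.\tag{2.2}$$

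Then $\beta<1/2$, and the parameters remain admissible if $\kappa$ is decreased.

Given a direction with $\xi=0$, let $\breve\theta$ be the supremum of those $\tilde\theta<1$ for which $(X+\theta U,S+\theta V)\in\mathcal N(\beta,(1-\theta)\tau)$ for all $\theta\in[0,\tilde\theta]$. The *closed-form step* is

$$\hat\theta=\frac{2}{1+\sqrt{1+4\delta/(\beta-\alpha)}},\qquad\delta=\frac{\|PUVP^{-1}\|}{\tau}.$$

Since $1-\hat\theta=\delta\hat\theta^2/(\beta-\alpha)$, we have

$$\frac{\delta}{3(\beta-\alpha)}\le1-\hat\theta\le\frac{\delta}{\beta-\alpha}\qquad\text{whenever }\delta\le\beta-\alpha.\tag{2.3}$$

The feasible-start case of Algorithm 3.1 of [3] reads as follows.

**ALGORITHM 2.1.** *Take $(X^0,S^0)\in\mathcal N(\alpha,\tau_0)$ with $\tau_0=X^0\bullet S^0/n$. For $k=0,1,\dots$:*

1. *Choose a permissible $P_k$ with $\kappa(P_k)\le\kappa$, and solve (2.1) at $(X^k,S^k)$ with $\xi=0$.*
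2. *Choose $\theta\in[\hat\theta,\breve\theta]$. Set $(\bar X,\bar S)=(X^k+\theta U,S^k+\theta V)$ and $\tau_{k+1}=(1-\theta)\tau_k$. Stop if $\theta=1$.*
3. *Choose a permissible $\bar P_k$ at $(\bar X,\bar S)$ with $\kappa(\bar P_k)\le\kappa$. Solve (2.1) there with $\xi=1$ and $\tau=\tau_{k+1}$, and take a full step to obtain $(X^{k+1},S^{k+1})$.*

Since $U\bullet V=0$, we have $\tau_k=X^k\bullet S^k/n$ for all $k$. We use two facts from [3, Corollary 3.4, Lemma 3.5 and Theorem 3.6].

**LEMMA 2.2** (Ji-Potra-Sheng). *Let the parameters be admissible.*

*(a) The algorithm is well defined, $\hat\theta\le\breve\theta$, and $(X^k,S^k)\in\mathcal N(\alpha,\tau_k)$.*

*(b) Let $(X,S)\in\mathcal N(\beta,\tau)$, let $P$ be permissible with $\kappa(P)\le\kappa$, and let $(D_x,D_s)\in\mathcal L\times\mathcal L^\perp$. Then*

$$\|X^{1/2}D_sX^{1/2}\|+\tau\|X^{-1/2}D_xX^{-1/2}\|\le\frac{4\,\|\operatorname{sym}(P(D_xS+XD_s)P^{-1})\|}{1-\sqrt\kappa\beta}.$$

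All our lower bounds use HKM correctors and predictor scalings of the form

$$W_\lambda=S+\lambda\,(SXS/\tau-S),\quad\text{that is,}\quad J_s=I+\lambda\,(S^{1/2}XS^{1/2}/\tau-I).\tag{2.4}$$

Such a scaling is permissible whenever $J_s\succ0$.

Finally, let $T$ be invertible and $c,c'>0$. The substitution

$$(X,S,W,\tau)\mapsto(TXT^T,\ cT^{-T}ST^{-1},\ c'T^{-T}WT^{-1},\ c\tau),\tag{2.5}$$

with the corresponding change of data, preserves (2.1), the neighborhoods, $\delta$ and $\kappa(P)$. It also preserves (2.4) up to a positive factor.

## 3. Rescaling near a nondegenerate solution.

Assume A1. After one fixed substitution (2.5), we may suppose that

$$X^*=\begin{pmatrix}I_p&0\\0&0\end{pmatrix},\qquad S^*=\begin{pmatrix}0&0\\0&I_r\end{pmatrix},\qquad p+r=n,\quad p,r\ge1.$$

All matrices are partitioned accordingly. Assumption A2, which we also adopt, says that

$$\begin{aligned}X\in\mathcal L,\ X_{12}=0,\ X_{22}=0\ &\Longrightarrow\ X=0,\\ S\in\mathcal L^\perp,\ S_{11}=0,\ S_{12}=0\ &\Longrightarrow\ S=0.\end{aligned}\tag{3.1}$$

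By taking orthogonal complements, we see that $X\mapsto X_{22}$ maps $\mathcal L$ onto $\mathcal S^r$ and that $S\mapsto S_{11}$ maps $\mathcal L^\perp$ onto $\mathcal S^p$. Hence the mutually orthogonal subspaces

$$\mathcal K=\{X_{12}:X\in\mathcal L,\ X_{22}=0\},\qquad\{S_{12}:S\in\mathcal L^\perp,\ S_{11}=0\}$$

of $\mathbb R^{p\times r}$ have complementary dimensions. The second one is therefore $\mathcal K^\perp$.

We call the problem *split* if all the $A_i$ are block diagonal. In that case $\mathcal K^\perp=\{0\}$. The problem $\min\{C\bullet X:\mathrm{Tr}X=1,\ X\succeq0\}$ satisfies A1 and A2 and is split, provided that $n\ge2$ and the smallest eigenvalue of $C$ is simple. We put

$$\nu=\tau^\chi,\qquad\chi=1\text{ for split problems},\qquad\chi=\tfrac12\text{ otherwise}.$$

From now on $\tau$ is smaller than a suitable constant depending on the data.

To *rescale at $\tau$* means to apply (2.5) with $T=\operatorname{diag}(I_p,\tau^{-1/2}I_r)$ and $c=1/\tau$. This divides $X_{12}$ and $S_{12}$ by $\sqrt\tau$, and divides $X_{22}$ and $S_{11}$ by $\tau$. It fixes $X^*$ and $S^*$, turns the path parameter into $1$, and replaces $\mathcal L$ by $\mathcal L_\tau=T\mathcal LT$. Define

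$$\mathcal L_0=\{X:X_{11}=0,\ X_{12}\in\mathcal K\},\qquad\text{so that}\qquad\mathcal L_0^\perp=\{S:S_{22}=0,\ S_{12}\in\mathcal K^\perp\}.$$

Let $\pi_\tau$ and $\pi_0$ be the orthogonal projections onto $\mathcal L_\tau$ and $\mathcal L_0$.

**LEMMA 3.1.** *We have $\pi_\tau=\pi_0+O(\nu)$.*

*Proof.* Choose a basis of $\mathcal L$ in two groups. In the first group $X_{22}=0$, and the blocks $X_{12}$ form a basis of $\mathcal K$. In the second, the blocks $X_{22}$ form a basis of $\mathcal S^r$. Multiply the matrices $TXT$ by $\sqrt\tau$ in the first group and by $\tau$ in the second. The result is a basis of $\mathcal L_\tau$ within $O(\sqrt\tau)$ of a fixed basis of $\mathcal L_0$.

For a split problem we can take $X_{11}=0$ in the first group and $X_{12}=0$ in the second. The distance is then $O(\tau)$. □

Consider a rescaled pair that satisfies the linear constraints, that is, $X-X^*\in\mathcal L_\tau$ and $S-S^*\in\mathcal L_\tau^\perp$. Let $x$ be the projection of $X_{12}$ onto $\mathcal K$, and let $s$ be the projection of $S_{12}$ onto $\mathcal K^\perp$. We describe the pair by the *coordinates*

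$$z=x+s,\qquad f=S_{11}-I,\qquad g=X_{22}-I,$$

and we put

$$u=\|z\|,\qquad d=\|f\|+\|g\|,\qquad e=u+d.$$

**LEMMA 3.2.** *(a) If $e=O(1)$, then*

$$X=\begin{pmatrix}I&x\\x^T&I+g\end{pmatrix}+O(\nu),\qquad S=\begin{pmatrix}I+f&s\\s^T&I\end{pmatrix}+O(\nu),\tag{3.2}$$

$$XS-I=\begin{pmatrix}f+xs^T&z\\z^T+x^Tf+gs^T&g+x^Ts\end{pmatrix}+O(\nu).\tag{3.3}$$

*Before rescaling, $\|XS\|=\sqrt\tau\,u+O(\tau)$.*

*(b) If the pair comes from $\mathcal N(\gamma,\tau)$ with $\gamma\le1/2$, then $X^{\pm1}$ and $S^{\pm1}$ are $O(1)$, and $e=O(\gamma+\nu)$.*

*(c) If $\|z_0\|\le1/2$, there are strictly feasible pairs with arbitrarily small $\tau=X\bullet S/n$ whose coordinates $(z,f,g)$ are arbitrarily close to $(z_0,0,0)$.*

*Proof.* (a) By Lemma 3.1, $X-X^*$ differs from its projection onto $\mathcal L_0$ by $O(\nu\|X-X^*\|)$. The same holds for $S-S^*$ and $\mathcal L_0^\perp$. This gives (3.2), and (3.3) follows by multiplication. The product before rescaling is $\tau T^{-1}XST$, which gives the last assertion.

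(b) From $(X-X^*)\bullet(S-S^*)=0$ we obtain $\mathrm{Tr}X_{22}+\mathrm{Tr}S_{11}=X\bullet S\le2n$. Also $X_{11}=I+O(\nu(1+\|X\|))$ and $\|X\|\le\mathrm{Tr}X$. Hence $X=O(1)$, and similarly $S=O(1)$. The inverses are bounded because $X^{-1}\preceq2S$ and $S^{-1}\preceq2X$. Thus $XS-I=O(\gamma)$. The upper right block of (3.3) now bounds $u$, and the diagonal blocks bound $d$.

(c) Write $z_0=x_0+s_0$ with $x_0\in\mathcal K$ and $s_0\in\mathcal K^\perp$. Take the pair whose rescaling at $\tau$ is

$$X=X^*+\pi_\tau\begin{pmatrix}0&x_0\\x_0^T&I\end{pmatrix},\qquad S=S^*+(\mathrm{id}-\pi_\tau)\begin{pmatrix}I&s_0\\s_0^T&0\end{pmatrix}.$$

It is positive definite for small $\tau$, and its coordinates are $(z_0,0,0)+O(\nu)$. Since $x_0\bullet s_0=0$, its gap before rescaling is $n\tau(1+O(\nu))$. Replacing $\tau$ by the gap divided by $n$ therefore changes the coordinates by $O(\nu)$. □

For $z=x+s$ with $x\in\mathcal K$ and $s\in\mathcal K^\perp$, define the cubic map

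$$F(z)=zz^Tx-sz^Tz.$$

Our additional condition on the data is

- A5 $F(z)\ne0$ for all $z\ne0$.

By homogeneity and compactness, A5 implies $\|F(z)\|=\Theta(\|z\|^3)$. With $w=x-s$ we have $\|w\|=\|z\|$ and

$$2F(z)=zz^Tw+wz^Tz,\qquad2F(z)\bullet w=\|z^Tw\|^2+\|wz^T\|^2.$$

Therefore

$$F(z)=0\iff z^Tw=0\ \text{ and }\ wz^T=0.\tag{3.4}$$

In particular A5 holds if $p=1$, if $r=1$, or if one of $\mathcal K$ and $\mathcal K^\perp$ is trivial. It thus holds for all split problems.

The genericity of A1 and A2 is due to Alizadeh, Haeberly and Overton [1]. We include an argument because the same parametrization is needed for A5.

**THEOREM 3.3.** *Fix $n$ and $1\le m<n(n+1)/2$. Outside a set of data $(A_1,\dots,A_m,b,C)$ of Lebesgue measure zero, every solvable problem satisfies A1, A2 and A5.*

*Proof.* The standing assumptions of Section 1 exclude a null set. For $p,r\ge1$ with $p+r\le n$, let $E_1=\operatorname{diag}(I_p,0,0)$ and $E_2=\operatorname{diag}(0,I_r,0)$. Let $T=\operatorname{diag}(t_1,\dots,t_{p+r},1,\dots,1)Q$, where $t_j>0$ and $Q$ is orthogonal. Consider the smooth map that sends $(Q,t,\hat A_1,\dots,\hat A_m,y)$ to the data

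$$A_i=T^T\hat A_iT,\qquad b_i=\hat A_i\bullet E_1,\qquad C=T^T\Big(E_2+\sum_iy_i\hat A_i\Big)T.$$

Complementary matrices are simultaneously diagonalizable. Hence each solution with ranks $(p,r)$ arises from a preimage of the data, with $T$ transforming the solution into $(E_1,E_2)$.

The dimension of the domain is that of the data space minus $n-p-r$. So the image is null if $p+r<n$, which gives A1.

Let $p+r=n$. If (3.1) fails, then adding small multiples of the offending matrix to $X^*$ or $S^*$ gives uncountably many solutions of the same ranks. The data then have uncountably many preimages and so form a critical value. Sard's theorem gives A2.

A smooth map between manifolds of equal dimension sends null sets to null sets. It therefore remains to show that A5 holds for almost every linearly independent tuple $\hat A$ satisfying (3.1). These tuples form an open set, on which $\mathcal K^\perp$ has constant dimension and depends smoothly on $\hat A$. The group $GL(\mathbb R^{p\times r})$ acts on this set through the off-diagonal blocks of the $\hat A_i$. The map $\hat A\mapsto\mathcal K^\perp$ is equivariant, and the action on the Grassmannian is transitive, so the map is a submersion. Thus it suffices to show that the subspaces $\mathcal K$ violating A5 form a null set.

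Put $N=pr$ and $\ell=\dim\mathcal K$. We may assume $0<\ell<N$. The pairs $(z,w)$ with $z^Tw=0$, $wz^T=0$ and $\operatorname{rank}z=j$ form a set of dimension

$$j(p+r-j)+(p-j)(r-j)=N.$$

Imposing $\|z\|=\|w\|=1$ leaves dimension at most $N-2$. For such a pair, $z+w$ and $z-w$ are nonzero and orthogonal. The subspaces $\mathcal K$ that contain $z+w$ and are orthogonal to $z-w$ form a Grassmannian of dimension $(\ell-1)(N-\ell-1)$. By (3.4), the subspaces violating A5 form a semialgebraic set of dimension at most

$$N-2+(\ell-1)(N-\ell-1)=\ell(N-\ell)-1.$$

This is less than the dimension of the Grassmannian of all $\mathcal K$. □

## 4. Analysis of one iteration.

In this section A1 and A2 hold. We write $\rho=1-\theta$ and $\tau^+=\rho\tau$. The current point is rescaled at $\tau$. The predicted and corrected points are rescaled at $\tau^+$, and their coordinates carry a bar and a plus sign, respectively. Note that $\nu^+\le\sqrt\rho\,\nu$.

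Both steps will be reduced to a system of the form

$$\operatorname{sym}\big(W(D_xS+XD_s-R)\big)=0,\qquad D_x\in\mathcal L_\tau,\quad D_s\in\mathcal L_\tau^\perp.\tag{4.1}$$

Put $G=D_x+D_s$, so that $D_x=\pi_\tau G$, and let

$$\omega=e+\nu+\|W-I\|.$$

By (3.2), the operator acting on $G$ in (4.1) differs from the identity by $O(\omega)$. Hence there is a constant $\omega_0>0$ such that, for $\omega\le\omega_0$,

$$G=\operatorname{sym}R+O(\omega\|R\|),\qquad D_x,\ D_s=O(\|R\|).\tag{4.2}$$

We decrease $\omega_0$ below when necessary.

**LEMMA 4.1.** *If $\omega\le\omega_0$ and $0<\rho\le1$, then the predictor step satisfies*

$$\delta=u/2+O(\omega u+\nu),\qquad\bar u=O(\delta/\sqrt\rho+\sqrt\rho\,u),\tag{4.3}$$

$$\sqrt\rho\,\bar z=z/2+O((\omega+\rho)u+\nu),\tag{4.4}$$

$$\begin{aligned}\rho(\bar f-f)&=\tfrac12\operatorname{sym}(W_{12}z^T)+O(\Delta),\\ \rho(\bar g-g)&=-\tfrac12\operatorname{sym}(W_{12}^Tz)+O(\Delta),\end{aligned}\tag{4.5}$$

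*where $\Delta=(\omega+\rho)\|W_{12}\|u+u^2+\nu$.*

*Proof.* Put $D_x=X+U-X^*$ and $D_s=S+V-S^*$. Since $X^*S^*=0$, equation (2.1) with $\xi=0$ becomes (4.1) with

$$R=(X-X^*)(S-S^*)=\begin{pmatrix}xs^T&0\\z^T+x^Tf+gs^T&x^Ts\end{pmatrix}+O(\nu).\tag{4.6}$$

Thus $R=O(u+\nu)$, and (4.2) gives

$$G_{12}=z/2+O(\omega u+\nu).\tag{4.7}$$

To estimate the diagonal blocks of $G$, write $M_{\rm d}$ and $M_{\rm o}$ for the block diagonal and off-diagonal parts of a matrix $M$. Set

$$Y=D_xS+XD_s-R=G-R+D_x(S-I)+(X-I)D_s.$$

The projection $\pi_0$ commutes with $M\mapsto M_{\rm d}$, so $(D_x)_{\rm d}$ and $(D_s)_{\rm d}$ are $O(\|G_{\rm d}\|+\nu)$. The off-diagonal parts of $X$, $S$, $D_x$ and $D_s$ are $O(u+\nu)$. It follows that

$$Y_{\rm d}=G_{\rm d}+O(\omega\|G_{\rm d}\|+u^2+\nu),$$

$$Y_{12}=z/2+O(\omega u+\nu),\qquad Y_{21}=-z^T/2+O(\omega u+\nu).$$

The block diagonal part of (4.1) is $\operatorname{sym}(W_{\rm d}Y_{\rm d}+W_{\rm o}Y_{\rm o})=0$. Hence

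$$G_{\rm d}=-\operatorname{sym}(W_{\rm o}Y_{\rm o})+O(\omega\|G_{\rm d}\|+u^2+\nu).$$

This first gives $G_{\rm d}=O(\|W_{12}\|u+u^2+\nu)$, and then

$$G_{11}=\tfrac12\operatorname{sym}(W_{12}z^T)+O(\Delta),\qquad G_{22}=-\tfrac12\operatorname{sym}(W_{12}^Tz)+O(\Delta).\tag{4.8}$$

In the scaling at $\tau$, the predicted point is

$$\big(\rho X+\theta(X^*+D_x),\ \rho S+\theta(S^*+D_s)\big).$$

Passing to the scaling at $\tau^+$ and using Lemma 3.1, we obtain

$$\sqrt\rho\,\bar z=\rho z+\theta G_{12}+O(\nu\|R\|),\tag{4.9}$$

$$\rho(\bar f-f)=\theta G_{11}+O(\nu),\qquad\rho(\bar g-g)=\theta G_{22}+O(\nu).$$

Together with (4.7) and (4.8), these relations prove (4.4) and (4.5).

Next, $X-X^*=S^*+O(\omega)$ and $S-S^*=X^*+O(\omega)$. Also $(D_x)_{11}$ and $(D_s)_{22}$ are $O(\nu\|R\|)$. Expanding $UV=(D_x-(X-X^*))(D_s-(S-S^*))$ and using (4.2) gives

$$UV=R-D_xX^*-S^*D_s+O(\omega\|R\|)=\begin{pmatrix}R_{11}&R_{12}\\\frac12(R_{21}-R_{12}^T)&R_{22}\end{pmatrix}+O(\omega\|R\|).$$

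Since $\delta=\|W^{1/2}UVW^{-1/2}\|=(1+O(\omega))\|UV\|$, the first relation in (4.3) follows from (4.6). The last displayed matrix is an invertible linear function of $R$, so $\|R\|=O(\delta)$. The second relation in (4.3) now follows from (4.9). □

For the corrector, let $\bar\omega=\bar e+\nu^++\|\bar W-I\|$.

**LEMMA 4.2.** *(a) If $\bar\omega\le\omega_0$, then*

$$z^+=\tfrac12(\bar f\bar x+\bar s\bar g)+O(\bar\omega\bar u\bar e+\nu^+),\qquad d^+=O(\|\bar x\|\|\bar s\|+\bar\omega\bar u\bar e+\nu^+).$$

*(b) For every corrector step of Algorithm 2.1, $e^+=O(\bar u+\nu^+)$, with a constant that also depends on $\kappa$ and $\beta$.*

*Proof.* Let $X^c=X^*+\pi_{\tau^+}S^*$ and $S^c=S^*+(\mathrm{id}-\pi_{\tau^+})X^*$. This pair satisfies the linear constraints, and both matrices equal $I+O(\nu^+)$. With $D_x=X^+-X^c$ and $D_s=S^+-S^c$, the corrector equation becomes (4.1) at the predicted point, where

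$$R=(\bar X-X^c)(\bar S-S^c)+I-X^cS^c=\begin{pmatrix}\bar x\bar s^T&0\\\bar x^T\bar f+\bar g\bar s^T&\bar x^T\bar s\end{pmatrix}+O(\nu^+).$$

In particular $R=O(\bar u\bar e+\nu^+)$. Moreover $(z^+,f^+,g^+)=(G_{12},G_{11},G_{22})+O(\nu^+)$. Hence (a) follows from (4.2).

In (b) the predicted point lies in $\mathcal N(\beta,\tau^+)$. By Lemma 3.2(b), $\bar e$, $\bar X^{\pm1}$ and $\bar S^{\pm1}$ are bounded, and so $\operatorname{cond}\bar W=O(\kappa)$. Lemma 2.2(b) then gives $G=O(\|R\|)$. □

The next lemma contains the mechanism behind the lower bounds. The scaling (2.4) transfers part of the off-diagonal error to the diagonal blocks, where a long step magnifies it by $1/\rho$. The corrector then multiplies the two errors, and A5 prevents their product from vanishing.

**LEMMA 4.3.** *Assume A5. There is a constant $\varepsilon>0$, depending only on the data, with the following properties. Let the predictor use $W_\lambda$ with $\lambda>0$, let the corrector be HKM, and suppose that*

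$$1/\lambda\le\varepsilon,\qquad\lambda e\le\varepsilon,\qquad\nu\le\varepsilon\lambda u^2.\tag{4.10}$$

*(a) The scaling is permissible, $\kappa(P)=1+O(\lambda e)$, and $u/4\le\delta\le u$.*

*(b) Put $h=\lambda u^2/\rho$. If $0<\rho\le\varepsilon$ and $d\le\varepsilon h$, then $\bar d=\Theta(h)$.*

*(c) If in addition $h\le\varepsilon$ and $\rho^2\le u$, then*

$$u^+=\Theta(hu/\sqrt\rho),\qquad d^+\le u^+/2+O(u^2/\rho).$$

*For a split problem, $d^+\le u^+/2$.*

*Proof.* The constants below do not depend on $\varepsilon$, which is taken small at the end. By (4.10), $e\le\varepsilon^2$ and $\nu\le\varepsilon^2u$. Since $W_\lambda=S+\lambda S(XS-I)$, relations (3.2) and (3.3) give

$$W_\lambda=I+O(\lambda e),\qquad(W_\lambda)_{12}=s+\lambda z+O(\lambda eu+\lambda\nu)=\lambda(z+O(\varepsilon u)).$$

Thus $J_s=I+O(\lambda e)$ and $\omega=O(\varepsilon)$. Part (a) follows from (4.3).

Under the hypotheses of (b), we have $\Delta=O(\varepsilon\lambda u^2)$. With $\hat z=z/u$, Lemma 4.1 gives

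$$\bar z=\frac{u}{2\sqrt\rho}\big(\hat z+O(\varepsilon)\big),\qquad\bar f=\frac h2\big(\hat z\hat z^T+O(\varepsilon)\big),\qquad\bar g=-\frac h2\big(\hat z^T\hat z+O(\varepsilon)\big).\tag{4.11}$$

This proves (b).

In (c) we have $\bar u^2=O(h/\lambda)=O(\varepsilon h)$. Hence $\bar e^2=O(\varepsilon h)$ and $\bar e=O(\varepsilon)$. Since $\bar W=\bar S$, we also have $\bar\omega=O(\bar e+\nu^+)$. Furthermore,

$$\nu^+\le\sqrt\rho\,\nu\le\varepsilon h\rho^{3/2}\le\varepsilon hu/\sqrt\rho.$$

The error term $\bar\omega\bar u\bar e+\nu^+$ of Lemma 4.2(a) is therefore $O(\varepsilon hu/\sqrt\rho)$. Substituting (4.11) into that lemma yields

$$z^+=\frac{hu}{8\sqrt\rho}\big(F(\hat z)+O(\varepsilon)\big),\qquad d^+=O\big(\|\bar x\|\|\bar s\|+\varepsilon hu/\sqrt\rho\big).$$

By A5, $\|F(\hat z)\|=\Theta(1)$. Finally $\|\bar x\|\|\bar s\|=O(u^2/\rho)$, and $\bar s=0$ for a split problem. □

## 5. Prescribed convergence.

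Let $q^*=3/2$ for split problems and $q^*=(1+\sqrt{17})/4\approx1.2808$ otherwise. In both cases $q^*$ is the positive root of $(q+\frac12)(q-1)=\chi$. In this section, constants may also depend on $\alpha$, $\beta$ and $q$.

**THEOREM 5.1.** *Assume A1, A2 and A5. Let $\kappa>1$, $\alpha$ and $\beta$ be admissible, and let $1<q<q^*$. There is $\bar\rho>0$ with the following property. Let $(\rho_k)_{k\ge0}$ be any sequence with*

$$0<\rho_k\le\bar\rho,\qquad\rho_k^q\le\rho_{k+1}\le\rho_k^{1/q}.\tag{5.1}$$

*Then there is a nonempty open set of strictly feasible starting points, from each of which Algorithm 2.1 has a run with closed-form steps, HKM correctors and predictor scalings (2.4) such that*

$$\tau_{k+1}/\tau_k=\rho_k,\qquad\|X^kS^k\|=\Theta(\rho_k\sqrt{\tau_k})\qquad\text{for all }k\ge1.$$

*If $\rho_k\to0$, then $\kappa(P_k)\to1$. If $\rho_k=\rho$ for all $k$, then $\kappa(P_k)=1+O(\sqrt\rho)$.*

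*Proof.* We first obtain the prescribed factors up to constants by a feedback rule, and then make them exact by a fixed point argument.

For a split problem put $\rho_k'=\rho_k$ and $\eta=1$. Otherwise put $\rho_k'=\max\{\rho_{k-1},\rho_k\}$, with $\rho_{-1}=\rho_0$, and $\eta=1/q$. By (5.1), $\rho_k'\le\rho_k^\eta$ in both cases. Since $q<q^*$, we have

$$q<\tfrac32,\qquad\eta>q-\tfrac12,\qquad\eta+\tfrac1q>\tfrac32.\tag{5.2}$$

For the same reason we can fix $a$ with

$$\max\{q+\tfrac12,\ 2\chi\}<a<\chi/(q-1).\tag{5.3}$$

We shall choose a large constant $M$ first and $\bar\rho$ afterwards. For a sequence $\zeta=(\zeta_k)_{k\ge0}$ with terms in $[1/M,M]$, run the algorithm with

$$\lambda_k=\zeta_k\,\rho_{k+1}\,u_k^{-3/2}.$$

Denote the resulting factors by $\hat\rho_k=\tau_{k+1}/\tau_k$. We claim that for all $k$,

$$M^{-2}\rho_k\le u_k\le M^2\rho_k,\qquad d_k\le M^3\rho_k',\qquad\nu_k\le\rho_k^a.\tag{5.4}$$

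By Lemma 3.2(c), these inequalities hold for $k=0$ on a nonempty open set of starting points. By (3.3), these points lie in $\mathcal N(O_M(\rho_0),\tau_0)$, and hence in $\mathcal N(\alpha,\tau_0)$ when $\bar\rho$ is small. Here and below, a subscript $M$ means that the constant may depend on $M$.

Suppose that (5.4) holds for $k$. Then $\lambda_k=\Theta_M(\rho_{k+1}\rho_k^{-3/2})$ and $e_k=O_M(\rho_k')$. By (5.1),

$$\frac1{\lambda_k}=O_M(\rho_k^{3/2-q}),\qquad\lambda_ke_k=O_M(\rho_k^{\eta+1/q-3/2}),\qquad\frac{\nu_k}{\lambda_ku_k^2}=O_M(\rho_k^{a-q-1/2}).\tag{5.5}$$

All three exponents are positive, so (4.10) holds when $\bar\rho$ is small. Lemma 4.3(a) and (2.3) give $\kappa(P_k)\le\kappa$ and

$$\hat\rho_k=\Theta(u_k),\tag{5.6}$$

with constants independent of $M$. Hence $h_k=\lambda_ku_k^2/\hat\rho_k=\Theta_M(\rho_{k+1}\rho_k^{-1/2})$, and

$$h_k=O_M(\rho_k^{1/q-1/2}),\qquad d_k/h_k=O_M(\rho_k^{\eta+1/2-q}).$$

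These exponents are positive by (5.2). Also $\hat\rho_k\le\varepsilon$ and $\hat\rho_k^2\le u_k$ when $\bar\rho$ is small. Lemma 4.3(c) now gives

$$u_{k+1}=\Theta(\lambda_ku_k^{3/2})=\Theta(\zeta_k\rho_{k+1}),\qquad d_{k+1}\le u_{k+1}/2+O(u_k).\tag{5.7}$$

The constants are again independent of $M$, and the term $O(u_k)$ is absent for a split problem. If $M$ is large enough, the first two assertions of (5.4) follow for $k+1$. For the third, we have

$$\nu_{k+1}=\nu_k\hat\rho_k^{\chi}=O_M(\rho_k^{a+\chi})=O_M\big(\rho_{k+1}^{(a+\chi)/q}\big).$$

By (5.3), $(a+\chi)/q>a$, so $\nu_{k+1}\le\rho_{k+1}^a$ when $\bar\rho$ is small. None of the restrictions on $M$ and $\bar\rho$ depends on $k$ or $\zeta$. This proves (5.4).

By (5.6) and (5.7), $\hat\rho_{k+1}=\Theta(\zeta_k\rho_{k+1})$ with constants independent of $M$. Thus, for large $M$ and any fixed starting point as above, the formula

$$\Phi(\zeta)_k=\zeta_k\,\rho_{k+1}/\hat\rho_{k+1}(\zeta)$$

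defines a map of the cube $[1/M,M]^{\mathbb N}$ into itself. Each iteration solves nonsingular linear systems, so $\Phi(\zeta)_k$ is a continuous function of $\zeta_0,\dots,\zeta_{k+1}$. Hence $\Phi$ is continuous in the product topology, in which the cube is compact and convex. By the Schauder-Tychonoff theorem, $\Phi$ has a fixed point. The corresponding run has $\hat\rho_{k+1}=\rho_{k+1}$ for every $k\ge0$.

Since $\sqrt{\tau_k}\le\rho_k^{a/(2\chi)}$ and $a>2\chi$, Lemma 3.2(a) gives $\|X^kS^k\|=\Theta(\rho_k\sqrt{\tau_k})$. Finally, $\kappa(P_k)=1+O(\lambda_ke_k)$. This tends to $1$ when $\rho_k\to0$, by (5.5). For a constant sequence, $\lambda_k=\Theta(\rho^{-1/2})$ and $e_k=O(\rho)$, which gives the last assertion. □

A constant sequence gives exactly linear convergence, and A4 then fails. A slowly decreasing sequence shows that the convergence under A4 can be superlinear by an arbitrarily small margin. We now turn to the order in [3, Theorem 5.2].

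**COROLLARY 5.2.** *Assume A1, A2 and A5, let $\kappa>1$, $\alpha$ and $\beta$ be admissible, and let $0<\sigma<q^*-1$. Then there is a run with closed-form steps for which $\|X^kS^k\|/\tau_k^{1/2+\sigma}$ is bounded and $\tau_{k+1}/\tau_k^{1+\sigma}$ is a positive constant for $k\ge1$. For the problem of computing a simple smallest eigenvalue of a matrix of order $n\ge2$, this holds for every $\sigma\in(0,1/2)$.*

*Proof.* Apply Theorem 5.1 with $q=1+\sigma$ and $\rho_{k+1}=\rho_k^{1+\sigma}$. For $k\ge1$,

$$\frac{\rho_{k+1}}{\tau_{k+1}^\sigma}=\frac{\rho_k^{1+\sigma}}{(\rho_k\tau_k)^\sigma}=\frac{\rho_k}{\tau_k^\sigma}.$$

Hence $\rho_k$ is a constant multiple of $\tau_k^\sigma$, and both assertions follow. The eigenvalue problem is split, so $q^*=3/2$ for it. □

Values $\sigma>1/2$ cannot occur, since $\|X^kS^k\|\ge\sqrt n\,\tau_k$.

## 6. The worst linear rate.

We next show that the linear runs of Theorem 5.1 are, up to a constant factor, the slowest possible for $\kappa$ near one. The upper bound allows arbitrary permissible scalings in both steps.

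**THEOREM 6.1.** *Assume A1 and A2, and let $\alpha$ and $\beta$ be admissible for some $\kappa_0>1$. There are $\kappa_1\in(1,\kappa_0]$ and positive constants $\gamma_0,\bar\tau,c_1,c_2$, depending only on the data, $\alpha$, $\beta$ and $\kappa_0$, with the following properties.*

*(a) Let $1\le\kappa\le\kappa_1$. Every infinite run of Algorithm 2.1 with closed-form steps that starts in $\mathcal N(\gamma_0,\tau_0)$ with $\tau_0\le\bar\tau$ satisfies*

$$\limsup_{k\to\infty}\tau_{k+1}/\tau_k\le c_2(\kappa-1)^2.$$

*(b) If A5 holds and $1<\kappa\le\kappa_1$, then some run of this kind satisfies*

$$\tau_{k+1}/\tau_k=c_1(\kappa-1)^2\qquad\text{for all }k\ge1.$$

*Proof.* In this proof, constants may depend on $\alpha$, $\beta$ and $\kappa_0$. Put $t=\kappa-1$. After multiplying $W$ by a positive number, one of $J_x$ and $J_s$ has its spectrum in $[1,1+t]$. Hence $\omega=O(t+e+\nu)$, and likewise $\bar\omega=O(t+\bar e+\nu^+)$.

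Define $\varphi=\max\{u,d^{3/2}\}$. We claim that if $\varphi$, $t$ and $\nu$ are below a suitable constant, then

$$\varphi^+\le c\,\big(\varphi^{7/6}+t\sqrt\varphi+\nu^{1/4}\big)\tag{6.1}$$

for a constant $c$. By (2.3) and (4.3), $\rho=\Theta(\delta)=O(u+\nu)$. We distinguish two cases.

Suppose that $u<\sqrt\nu$. Then (4.3) gives $\bar u=O(\nu^{1/4})$. By Lemma 4.2(b), $e^+=O(\nu^{1/4})$, which implies (6.1).

Suppose that $u\ge\sqrt\nu$. Then $\rho=\Theta(u)$. Since $\|W_{12}\|\le\omega$, relations (4.4) and (4.5) give

$$\bar u=O(\sqrt u),\qquad\bar d=O(t+e).$$

Thus $\bar e$ and $\bar\omega$ are $O(t+d+\sqrt u)$, and $\bar\omega\bar e=O(t+e)$. By Lemma 4.2(a),

$$u^+=O(\sqrt u\,(t+e)),\qquad d^+=O(u+\sqrt u\,(t+e)).$$

As $u\le\varphi$ and $e\le2\varphi^{2/3}$, both $u^+$ and $(d^+)^{3/2}$ are $O(\varphi^{7/6}+t\sqrt\varphi)$. This completes the proof of (6.1).

Fix a small $\bar\varphi$ with $c\bar\varphi^{1/6}\le1/4$. Choose $\kappa_1$ and $\bar\tau$ so that $c(t\sqrt{\bar\varphi}+\nu^{1/4})\le3\bar\varphi/4$. By Lemma 3.2(b), small values of $\gamma_0$ and $\bar\tau$ ensure that $\varphi_0\le\bar\varphi$. It follows from (6.1) that $\varphi_k\le\bar\varphi$ for all $k$. If $\bar\varphi$ and $\bar\tau$ are small, every reduction factor is then at most $1/2$, so $\nu_k\to0$. Using $ct\sqrt\varphi\le\varphi/4+c^2t^2$, we obtain

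$$\varphi_{k+1}\le\varphi_k/2+c^2t^2+c\nu_k^{1/4}.$$

Hence $\limsup\varphi_k\le2c^2t^2$. Part (a) follows, because $\tau_{k+1}/\tau_k=O(\varphi_k+\nu_k)$.

For (b), apply Theorem 5.1 with the bound $\kappa_0$, with $q=5/4$, and with a constant sequence $\rho_k=\rho$. The run has $\kappa(P_k)\le1+c'\sqrt\rho$ for a constant $c'$. It starts in $\mathcal N(O(\rho),\tau_0)$ with $\tau_0\le\rho^2$. Take $\rho=(\kappa-1)^2/c'^2$. If $\kappa_1$ is close enough to $1$, then $\rho\le\bar\rho$ and the starting point meets the requirements in (a). □

The scalings in Theorem 5.1 depend on the problem and on the starting point, and that theorem covers only the closed-form step. For small neighborhoods both restrictions can be removed.

**THEOREM 6.2.** *Assume A1, A2 and A5. For every sufficiently small $t>0$ there is $\beta_0>0$ with the following property. Let $\kappa=(1+t)/(1-t)$, $\beta\le\beta_0$ and $\alpha\le2\beta/3$ be admissible. Let the correctors be HKM, and let the predictors use*

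$$J_s=I+t\,\frac{S^{1/2}XS^{1/2}-\tau I}{\|S^{1/2}XS^{1/2}-\tau I\|}.\tag{6.2}$$

*Then there is a nonempty open set of strictly feasible starting points from which every run, with arbitrary steps $\theta\in[\hat\theta,\breve\theta]$, is infinite, violates A4, and satisfies $\tau_{k+1}\ge\beta^4\tau_k$ for all $k$.*

*Proof.* Here the constants depend only on the data, and $\beta$ is small in terms of $t$. Clearly (6.2) gives $\operatorname{cond}J_s\le\kappa$. We show that an iteration preserves the conditions

$$\beta^4\le u\le\beta^{5/2},\qquad d\le u,\qquad\tau\le\beta^{10}.\tag{6.3}$$

By Lemma 3.2(c), they hold on a nonempty open set. This set consists of points of $\mathcal N(\alpha,\tau)$, by (3.3) and because $\alpha\ge\beta^2/2$.

Assume (6.3), so that $\nu\le\beta^5$. By Lemma 3.2, the rescaled pair has $\|S^{1/2}XS^{1/2}-I\|=\Theta(u)$. Thus (6.2) is (2.4) with $\lambda=\Theta(t/u)$. Then $\lambda e=O(t)$, and (4.10) holds if $t$ is small and $\beta$ is small in terms of $t$. By Lemma 4.3(a), $0<\delta\le u$.

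For any $\theta\in[\hat\theta,\breve\theta]$ with $\theta<1$, relation (2.3) gives $\rho\le3u/\beta$. Consequently

$$\rho\le\varepsilon,\qquad\rho^2\le u,\qquad h=\Theta(tu/\rho)=\Omega(t\beta),\qquad d\le\varepsilon h.$$

Lemma 4.3(b) gives $\bar d=\Theta(h)$. The predicted point lies in $\mathcal N(\beta,\tau^+)$, so $\bar d=O(\beta)$ by Lemma 3.2(b). Therefore $h=O(\beta)$, and

$$\rho=\Omega(tu/\beta)=\Omega(t\beta^3).$$

This shows that $\breve\theta<1$ and that $\rho\ge\beta^4$.

Lemma 4.3(c) now applies. Since $u/\sqrt\rho=\sqrt{h/\lambda}$, it gives $u^+=\Theta(h^{3/2}\sqrt{u/t})$. Hence

$$u^+=\Omega(t\beta^{7/2}),\qquad u^+=O(t^{-1/2}\beta^{11/4}),$$

and so $\beta^4\le u^+\le\beta^{5/2}$. Moreover,

$$\frac{u^2/\rho}{u^+}=O\big((\lambda h)^{-1/2}\big)=O(\beta^{3/4}/t),$$

which implies $d^+\le u^+$. Thus (6.3) is preserved. Finally, $\tau_k\to0$ and $u_k\ge\beta^4$, so A4 fails by Lemma 3.2(a). □

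## 7. Further remarks.

By Theorems 3.3 and 5.1, no hypothesis on the data that holds on a set of solvable problems of positive measure can replace A4 for the whole class with a bound $\kappa>1$. Theorem 6.1 identifies what remains true locally for closed-form steps when $\kappa$ is near one: the asymptotic factor is $O((\kappa-1)^2)$, and in general no better. In particular, from the starting points in Theorem 6.1(b), the HKM direction converges superlinearly (or terminates), while a small permissible perturbation of it converges linearly.

Our starting points lie near the solution, and we have not shown that the same runs can be reached from the standard start with $X^0$ and $S^0$ multiples of the identity. Corollary 5.2 does not cover the endpoint $\sigma=1/2$. We also do not know whether $(1+\sqrt{17})/4$ is the largest constant for which Theorem 5.1 holds on almost every problem.
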